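# The Information Gain of Additive Gaussian Processes with Overlapping Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive Gaussian process (GP) models are a standard tool for high-dimensional Bayesian optimization, and their statistical complexity is measured by the maximum information gain $\gamma_T$. For squared exponential components on overlapping groups of at most $d$ out of $D$ variables, Rolland *et al.* (2018) gave the bound $\gamma_T=O(Dd^d(\log T)^{d+1})$. In this paper, we replace it by matching upper and lower bounds that hold for every horizon and every pattern of overlap. For arbitrary stationary components, we determine $\gamma_T$ up to a factor depending only on $d$ and the noise level. For squared exponential components, we give an explicit series that is exact up to a rescaling of $T$. It shows that the factor $d^d$ can be replaced by $d^{-d}$, and that the factor $D$ must in general be replaced by the number of groups. It also gives the asymptotically exact saving due to overlap.

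## 1 Introduction

Bayesian optimization maximizes an unknown function from noisy evaluations by placing a GP prior on it. In high dimensions, a common prior is a sum of $M$ independent low-dimensional processes. Kandasamy *et al.* [2] studied this model with disjoint groups of variables, and Rolland *et al.* [1] allowed the groups to overlap.

The information gain enters both the regret upper bound for GP-UCB [3] and a recent general lower bound for kernel bandits [4]. Overlap makes it hard to compute, because the components can explain the same variation in the data and must all be learned from the same query points.

### 1.1 Related Work

For a single squared exponential (SE) kernel in dimension $d$, Srinivas *et al.* [3] proved $\gamma_T=O((\log T)^{d+1})$. Vakili *et al.* [5] gave general bounds in terms of Mercer eigenvalues, assuming uniformly bounded eigenfunctions. Iwazaki [6] improved the SE bound by a factor $(\log\log T)^d$. Janz *et al.* [7] showed that this order is optimal for fixed $d$, and also settled the Matérn kernel. Their lower bounds require a spectral density, which an additive kernel on $\mathbb R^D$ with $d<D$ does not have.

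For additive SE kernels, the bound $O(Dd^d(\log T)^{d+1})$ appears in [2] for disjoint groups, and in [1] for overlapping groups via Weyl's inequality. The best estimates we know of follow by inserting the rates of [7] into

$$\max_j\gamma_T(\kappa^{(j)})\le\gamma_T\Big(\sum_j\kappa^{(j)}\Big)\le\sum_j\gamma_T(\kappa^{(j)}).\tag{1}$$

Upper bounds of this type go back to Krause and Ong [8]. The two ends of (1) can differ by a factor $M$, and neither depends on the overlap.

Our proofs use several known tools:

- the ANOVA decomposition [9], which was applied to kernels in [10];
- the random ordering in the proof of the Caro–Wei bound [11], and the chain-rule proof of Shearer's inequality [12];
- the rounding of designs through expected determinants [13];
- the arcsine design for polynomial regression [14];
- Chebyshev expansions, which were used to bound the information gain in [7].

### 1.2 Contributions

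- We close the gap in (1) for all stationary components, with constants that do not depend on $T$, $D$, $M$, the groups, or the kernels (Theorem 1). This includes the sharp rate for additive Matérn kernels (Corollary 1).
- For SE components, we bound $\gamma_T$ on both sides by the same explicit series (Theorem 2). The upper bound can be exponentially smaller than the right side of (1).
- We obtain a closed form that is sharp up to $e^{O(d)}$ (Corollary 2). It shows that linear dependence on $D$ cannot hold uniformly over dependency graphs.
- For groups of equal size and weight, we determine $\gamma_T$ with relative error $O(1/\log(T/M))$, which is precise enough to isolate the effect of overlap (Corollary 3).

## 2 Additive GP Model

**Additive structure:** The domain is $\mathcal X=[-1,1]^D$. The groups $G_1,\dots,G_M$ are nonempty subsets of $\{1,\dots,D\}$, with $d_j=|G_j|$ and $d=\max_jd_j$. The objective is $f(x)=\sum_jf^{(j)}(x_{G_j})$. In [1], the groups are the maximal cliques of a dependency graph.

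**Prior:** The $f^{(j)}$ are independent zero-mean GPs whose kernels $\kappa^{(j)}$ are continuous and stationary on $\mathbb R^{G_j}$. We write $\kappa=\sum_j\kappa^{(j)}$ and assume $\kappa(x,x)\le1$.

**Information gain:** With Gaussian noise of variance $\eta^2$,

$$\gamma_T=\gamma_T(\kappa)=\max_{x_1,\dots,x_T\in\mathcal X}\frac12\log\det\big(I+\eta^{-2}[\kappa(x_s,x_t)]_{s,t\le T}\big).$$

Our upper bounds therefore also apply to every subset of the cube, such as a finite grid. Throughout, we set

$$c_\eta=\tfrac12\log\big(1+2/(e\eta^2)\big)\le1/(e\eta^2).$$

## 3 General Stationary Kernels

### 3.1 A two-sided bound

**Interactions:** Let $\mathcal K$ be the integral operator of $\kappa$ under the uniform distribution, and let $E_i$ denote averaging over $x_i$. The ANOVA projections are

$$P_S=\prod_{i\in S}(I-E_i)\prod_{i\notin S}E_i,\qquad S\subseteq\{1,\dots,D\}.$$

The operator $\mathcal K_S=P_S\mathcal KP_S$ is the covariance of the pure interaction among the variables in $S$. It vanishes unless $S$ is contained in some group. Let $\theta_{S,n}$ be its eigenvalues, and define

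$$\Sigma(s)=\frac12\sum_S\sum_n\log(1+s\,\theta_{S,n}).$$

An interaction shared by many groups is counted only once in this sum.

**Theorem 1.** *There is an absolute constant $C$ such that, for every model in Section 2 and every $T\ge1$,*

$$2^{-d}\,\Sigma(c_\eta T)\;\le\;\tfrac12\log\det(I+c_\eta T\mathcal K)\;\le\;\gamma_T\;\le\;C^d\,\Sigma(T/\eta^2).$$

Since $\Sigma$ is concave and $\Sigma(0)=0$, the two ends differ by a factor of at most $(2C)^d/(c_\eta\eta^2)$. Thus $\gamma_T$ is determined by eigenvalue problems in at most $d$ variables, with no assumption on the eigenfunctions. All proofs are given in the supplementary material.

### 3.2 When is the information gain additive?

The right side of (1) is tight whenever each component varies appreciably in all of its variables.

**Corollary 1.** *Suppose that the groups are distinct, and that the components have spectral densities $\widehat\kappa^{(j)}$ in angular frequency. Suppose also that, for some $b\ge1$,*

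$$\widehat\kappa^{(j)}(\omega)\le b\,\widehat\kappa^{(j)}(\omega+2\mathbf e_i)\quad\text{whenever }i\in G_j\text{ and }|\omega_i|\le1.$$

*Then, for an absolute constant $C$,*

$$c_\eta\eta^2(Cb)^{-d}\sum_j\gamma_T(\kappa^{(j)})\le\gamma_T\le\sum_j\gamma_T(\kappa^{(j)}).$$

**Matérn components:** Let $\kappa^{(j)}$ be a Matérn-$\nu$ kernel of variance $w_j$, with length scales $\ell_i$ in a fixed compact subset of $(0,\infty)$. Its spectral density is proportional to $(2\nu+\sum_i\ell_i^2\omega_i^2)^{-\nu-d_j/2}$, so the hypothesis holds.

By [7, Table 1], a unit-variance Matérn-$\nu$ kernel on an $r$-dimensional cube has information gain $\Theta((T/\rho)^{r/(2\nu+r)})$ for noise variance $\rho\in[1,T]$. This covers the components with $w_jT\ge1$. If $w_jT\le1$, then $\gamma_T(\kappa^{(j)})=\Theta(w_jT)$, by the trace bound and by repeating a single query. Hence

$$\gamma_T=\Theta\Big(\sum_j\min\big\{w_jT,\ (w_jT)^{d_j/(2\nu+d_j)}\big\}\Big),$$

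with constants depending only on $d$, $\nu$, $\eta$ and the range of length scales.

## 4 Squared Exponential Kernels

### 4.1 An explicit series

We now take the kernels of [1], with one length scale per variable:

$$\kappa^{(j)}(x,x')=w_j\prod_{i\in G_j}\exp\Big(-\frac{(x_i-x_i')^2}{2\ell_i^2}\Big),\qquad w_j>0,\quad\sum_jw_j\le1.$$

Put $a_i=1/(4\ell_i^2)$. For $\alpha\in\mathbb N_0^D$, let $\operatorname{supp}\alpha=\{i:\alpha_i\ge1\}$, and define

$$\lambda_\alpha=\prod_i\frac{a_i^{\alpha_i}}{\alpha_i!},\qquad W_S=\sum_{j:\,G_j\supseteq S}w_j,\qquad\Gamma(s)=\frac12\sum_{\alpha}\log\big(1+s\,W_{\operatorname{supp}\alpha}\,\lambda_\alpha\big).$$

**Theorem 2.** *Suppose that $a_i\le\bar a$ for all $i$. There is a constant $C\ge1$, depending only on $\bar a$, such that for all groups, all weights and all $T\ge1$,*

$$\Gamma(C^{-d}c_\eta T)\le\gamma_T\le\Gamma(C^dT/\eta^2).$$

Here the constants appear only inside the logarithms, so their relative effect vanishes as $T$ grows.

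### 4.2 Closed forms

In the next two results, the groups are distinct and all $a_i$ lie in a fixed interval $[\underline a,\bar a]\subset(0,\infty)$.

**Corollary 2.** *Let $L_j=\log(1+w_jT)$ and $R_j=e+L_j/d_j$. There is a constant $C$, depending only on $\underline a$, $\bar a$ and $\eta$, such that for all $T\ge1$,*

$$C^{-d}\le\frac{\gamma_T}{\sum_jL_j\,(R_j/\log R_j)^{d_j}}\le C^d.$$

For $M$ groups of size $d$ and weight $1/M$, with $L=\log(T/M)\ge d$, this reads

$$\gamma_T=e^{O(d)}\cdot\frac{M\,d^{-d}\,L^{d+1}}{\big(\log(e+L/d)\big)^d}.$$

For fixed $d$, the order of this upper bound also follows from (1) and [7]. The matching lower bound and the dependence on $d$ do not.

**Corollary 3.** *Fix $d$ and $\eta$, and let all $M$ groups have size $d$ and weight $1/M$. Let $L=\log(T/M)\to\infty$.*

*(a) Uniformly in $D$, $M$ and the groups,*

$$\gamma_T=\Gamma(T)\big(1+O(1/L)\big),\qquad\Gamma(T)=(1+o(1))\,\frac{M}{2(d+1)!}\,\frac{L^{d+1}}{(\log L)^d}.$$

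*(b) Let $d\ge2$, and fix the groups and a common length scale. Let $M'$ be the number of $(d-1)$-element sets contained in some group. Let $\gamma_T^{\rm disj}$ be the information gain of the same $M$ components placed on disjoint groups. Then*

$$\gamma_T^{\rm disj}-\gamma_T=\big(dM-M'+o(1)\big)\,\frac{L^d}{2\,d!\,(\log L)^{d-1}}.$$

## 5 Examples

In each example, the groups are the edges of a triangle-free dependency graph, the weights are $1/M$, and $\eta$ is fixed.

**Dense graphs:** Take the balanced complete bipartite graph with a fixed length scale, so that $M=D^2/4$. At $T=M$, Corollary 2 gives $\gamma_T=\Theta(D^2)$, whereas $Dd^d(\log T)^{d+1}=\Theta(D\log^3D)$. The bound in [1] therefore cannot hold with a constant independent of the graph. Its factor $D$ is justified when $M=O(D)$, for instance for triangulated graphs.

**Weakly relevant variables:** Take a star with $a_i=1$ at the center and $a_i=1/D$ at the leaves, and let $T=M=D-1$. The terms of $\Gamma(T)$ involving a leaf sum to at most $Me(e^{1/D}-1)=O(1)$. The remaining terms sum to $\frac12\sum_n\log(1+T/n!)$. Theorem 2 thus gives

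$$\gamma_T=\Theta\big(\log^2D/\log\log D\big).$$

The right side of (1) is $\Theta(D)$, so no bound that treats the groups separately and adds their gains can reach this rate.

**The graphs used in [1]:** The ten-vertex star has $2M-M'=8$, and the $3\times3$ grid has $2M-M'=15$. By Corollary 3, overlap saves asymptotically $2\log^2T/\log\log T$ for the star and $\frac{15}4\log^2T/\log\log T$ for the grid.

## 6 Conclusion

We have shown that the information gain of an additive GP is governed by its distinct interactions, each counted once with the total variance it receives from the groups. A factor $e^{O(d)}$ remains in our non-asymptotic bounds, and our lower bounds are stated for the full cube. Sharp results for very large groups and for coarse grids are natural next steps. Our upper bounds can be inserted into the regret bound for GP-UCB [3], but we make no claim about the regret of the additive acquisition rule in [1].

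## References

[1] P. Rolland, J. Scarlett, I. Bogunovic, V. Cevher. High-dimensional Bayesian optimization via additive models with overlapping groups. *AISTATS*, 2018.

[2] K. Kandasamy, J. Schneider, B. Póczos. High dimensional Bayesian optimisation and bandits via additive models. *ICML*, 2015.

[3] N. Srinivas, A. Krause, S. Kakade, M. Seeger. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Trans. Inf. Theory*, 2012.

[4] C. Ma, J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.

[5] S. Vakili, K. Khezeli, V. Picheny. On information gain and regret bounds in Gaussian process bandits. *AISTATS*, 2021.

[6] S. Iwazaki. Tighter regret lower bound for Gaussian process bandits with squared exponential kernel in hypersphere. arXiv:2602.17940, 2026.

[7] D. Janz, A. Akhavan, A. B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.

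[8] A. Krause, C. S. Ong. Contextual Gaussian process bandit optimization. *NIPS*, 2011.

[9] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.

[10] D. Ginsbourger, O. Roustant, D. Schuhmacher, N. Durrande, N. Lenz. On ANOVA decompositions of kernels and Gaussian random field paths. *Monte Carlo and Quasi-Monte Carlo Methods*, 2016.

[11] N. Alon, J. Spencer. *The Probabilistic Method*. Wiley, 4th edition, 2016.

[12] F. Chung, R. Graham, P. Frankl, J. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory Ser. A*, 1986.

[13] M. Singh, W. Xie. Approximation algorithms for D-optimal design. *Math. Oper. Res.*, 2020.

[14] H. Dette, W. Studden. *The Theory of Canonical Moments with Applications in Statistics, Probability, and Analysis*. Wiley, 1997.

---

# Supplementary Material

## A Determinant inequalities

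**Standard facts.** For a positive semidefinite trace-class operator $A$, let $\Phi(A)=\frac12\log\det(I+A)$. This function is monotone and concave, so $\Phi(cA)\le c\,\Phi(A)$ for $c\ge1$. It satisfies $\Phi(BB^*)=\Phi(B^*B)$, which gives $\Phi(BAB^*)\le\Phi(\|B\|^2A)$. It also satisfies

$$\Phi(A+B)-\Phi(B)=\Phi\big(A^{1/2}(I+B)^{-1}A^{1/2}\big)\qquad(A,B\succeq0).\tag{2}$$

The increment in (2) is non-increasing in $B$. In particular, $\Phi$ is subadditive.

For a continuous, possibly complex, positive semidefinite kernel $k$ and a finite measure $\pi$, let $\mathcal I(k,\pi)$ be $\Phi$ of the integral operator of $k$ on $L^2(\pi)$. For any feature map $\phi$ of $k$,

$$\mathcal I(k,\pi)=\Phi\Big(\int\phi_x\otimes\phi_x\,\pi(dx)\Big).$$

Hence $\mathcal I$ is monotone, concave and subadditive in each argument, where kernels are ordered by $\preceq$. Moreover, $\gamma_T$ is the maximum of $\mathcal I(\kappa,\eta^{-2}\sum_t\delta_{x_t})$ over $x_1,\dots,x_T$.

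**Lemma 1** (Triangular sums). *Let $A_1,\dots,A_N\succeq0$, and let $P_1,\dots,P_N$ be orthogonal projections with $P_kA_l=0$ for $l>k$. Then $\Phi(\sum_kA_k)\ge\sum_k\Phi(P_kA_kP_k)$.*

*Proof.* Put $B=\sum_{l>k}A_l$. Since $P_kB=0$, we have $(I+B)^{-1}\succeq P_k$. By (2),

$$\Phi(A_k+B)-\Phi(B)\ge\Phi(A_k^{1/2}P_kA_k^{1/2})=\Phi(P_kA_kP_k).$$

Summing over $k$ gives the claim. ∎

The next lemma takes the place of Weyl's inequality in handling overlap. Its constant does not depend on how many summands share a block.

**Lemma 2** (Reverse Fischer inequality). *Let a Hilbert space be a finite orthogonal sum of blocks, with projections $P_S$. Let $A=\sum_{j=1}^MA_j$, where each $A_j\succeq0$ has its range in the sum of at most $m$ blocks. Then*

$$\Phi(A)\ge\frac1m\sum_S\Phi(P_SAP_S).$$

*Proof.* Order the blocks uniformly at random. Let $J_S$ be the set of $j$ for which $S$ comes first among the blocks of $A_j$. If $S'$ comes after $S$ and $j\in J_{S'}$, then $P_SA_j=0$. Lemma 1 therefore gives

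$$\Phi(A)\ge\sum_S\Phi\Big(\sum_{j\in J_S}P_SA_jP_S\Big).\tag{3}$$

Fix $S$, and put

$$B_j=P_SA_jP_S,\qquad\delta_j=\Phi(B_1+\dots+B_j)-\Phi(B_1+\dots+B_{j-1})\ge0.$$

Since increments are non-increasing, $\Phi(\sum_{j\in J}B_j)\ge\sum_{j\in J}\delta_j$ for every set $J$. If $\delta_j>0$, then $S$ is a block of $A_j$, so $j\in J_S$ with probability at least $1/m$. The term for $S$ in (3) thus has expectation at least $\frac1m\sum_j\delta_j=\frac1m\Phi(P_SAP_S)$. ∎

**Lemma 3** (Rounding). *For every probability measure $\pi$ on $\mathcal X$ and every $T\ge1$, we have $\gamma_T\ge\mathcal I(\kappa,c_\eta T\pi)$.*

*Proof.* Let $\theta=(\theta_n)$ be the positive eigenvalues of $\kappa$ on $L^2(\pi)$, so that $\sum_n\theta_n\le1$. Let $\sigma_k$ denote the $k$-th elementary symmetric function. Draw $x_1,\dots,x_T$ independently from $\pi$, and let $K$ be their Gram matrix.

By Mercer's theorem and the Cauchy–Binet formula, each principal $k\times k$ minor of $K$ has expectation $k!\,\sigma_k(\theta)$. Since $T!/(T-k)!\ge(T!)^{k/T}\ge(T/e)^k$,

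$$\mathbb E\det(I+\eta^{-2}K)=\sum_{k=0}^T\frac{T!}{(T-k)!}\,\eta^{-2k}\sigma_k(\theta)\ge\sum_{k=0}^T\Big(\frac T{e\eta^2}\Big)^k\sigma_k(\theta).\tag{4}$$

Take finitely many eigenvalues and place them in bins. Each eigenvalue of size at least $1/T$ gets its own bin. The others are added one at a time to an open bin, which is closed once its total reaches $1/T$. Every total is positive, all but at most one are at least $1/T$, and their sum is at most $1$. Hence there are at most $T$ bins.

Let $\beta=(\beta_l)$ be the bin totals. Expanding gives $\sigma_k(\theta)\ge\sigma_k(\beta)$, so (4) is at least $\prod_l(1+T\beta_l/(e\eta^2))$. For each bin, we have

$$\log\Big(1+\frac{T\beta_l}{e\eta^2}\Big)\ge\sum_{n\in\text{bin }l}\log(1+c_\eta T\theta_n).$$

For a singleton, this follows from $c_\eta\le1/(e\eta^2)$. For any other bin, $T\beta_l\le2$, so the left side is at least $c_\eta T\beta_l$ by concavity, and the right side is at most $c_\eta T\beta_l$.

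Since $e^{2\gamma_T}$ is at least the expectation in (4), the lemma follows by including more and more eigenvalues. ∎

## B Derivation of the results for stationary kernels

### B.1 Proof of Theorem 1

**Lower bounds.** The operator of $\kappa^{(j)}$ has its range in the sum of the at most $2^d$ ANOVA blocks indexed by $S\subseteq G_j$. The first inequality is therefore Lemma 2. The second is Lemma 3 for the uniform distribution.

**Upper bound.** Let $\pi$ be any measure on $\mathcal X$ of mass at most $s=T/\eta^2$. We show that $\mathcal I(\kappa,\pi)\le C^d\Sigma(s)$.

*Step 1: Splitting into interactions.* By Bochner's theorem, $\kappa(x,x')=\int e^{\mathrm i\omega\cdot(x-x')}\mu(d\omega)$, where $\mu$ is carried by vectors with at most $d$ nonzero entries. Write $\operatorname{sinc}\omega=\sin\omega/\omega$. Then

$$P_Se^{\mathrm i\omega\cdot x}=\prod_{i\in S}\big(e^{\mathrm i\omega_ix_i}-\operatorname{sinc}\omega_i\big)\prod_{i\notin S}\operatorname{sinc}\omega_i.$$

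These functions sum over $S$ to $e^{\mathrm i\omega\cdot x}$, and for $\mu$-almost every $\omega$, at most $2^d$ of them are nonzero. Let $\kappa_S$ be the kernel of $\mathcal K_S$. The Cauchy–Schwarz inequality gives $\kappa\preceq2^d\sum_S\kappa_S$, and so

$$\mathcal I(\kappa,\pi)\le2^d\sum_S\mathcal I(\kappa_S,\pi).\tag{5}$$

The kernel $\kappa_\emptyset$ is constant, so $\mathcal I(\kappa_\emptyset,\pi)\le\Phi(s\mathcal K_\emptyset)$. Now fix $S$ with $1\le r=|S|\le d$, and let $\mu_S=\big(\prod_{i\notin S}\operatorname{sinc}^2\omega_i\big)\mu$. A feature map of $\kappa_S$ is

$$\psi_x=\prod_{i\in S}\big(e^{\mathrm i\omega_ix_i}-\operatorname{sinc}\omega_i\big)\in L^2(\mu_S).$$

*Step 2: Two stationary comparison kernels.* For real $\omega$, define

$$m_1(\omega)=\frac{\mathrm i\omega}{1+\mathrm i\omega},\qquad m_2(\omega)=1-\int_0^1e^{\mathrm i\omega t}\,dt.$$

Each has a simple zero at $0$, has no other real zero, and tends to $1$ at infinity. Hence $|m_1|^2\le C_0|m_2|^2$ for an absolute constant $C_0\ge1$.

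For $l=1,2$, let $k_l$ be the stationary kernel on $\mathbb R^S$ with feature map

$$\phi^{(l)}_y=\prod_{i\in S}m_l(\omega_i)e^{\mathrm i\omega_iy_i}\in L^2(\mu_S).$$

Then $k_1\preceq C_0^rk_2$.

*Step 3: Smoothing the design.* Let $\pi'$ be a measure on $[-1,1]^S$ of mass at most $s$, and let $\Lambda$ be Lebesgue measure on $[-1,0]^S$. Split $\pi'$ into $4^r$ pieces carried by cubes of side $1/2$. Translate each piece into $[-1,-1/2]^S$, and then by a uniformly random vector in $[0,1/2]^S$.

Translations do not change $\mathcal I(k_1,\cdot)$. By concavity, averaging over the random translation cannot decrease it. Each averaged piece is at most $2^rs\Lambda$. Therefore

$$\mathcal I(k_1,\pi')\le8^r\,\mathcal I(k_1,s\Lambda)\le(8C_0)^r\,\mathcal I(k_2,s\Lambda).$$

Now let $(Bh)(y)=h(y)-\int_0^1h(y+t)\,dt$. As a map from $L^2$ of the uniform distribution on $[-1,1]$ to $L^2([-1,0])$, it satisfies $\|B\|^2\le8$. It annihilates constants and multiplies $e^{\mathrm i\omega y}$ by $m_2(\omega)$.

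Viewing $\mathcal K_S$ as an operator on functions of $x_S$, the operator of $k_2$ on $L^2(\Lambda)$ is thus $B^{\otimes r}\mathcal K_S(B^{\otimes r})^*$. We conclude that

$$\mathcal I(k_1,\pi')\le(64C_0)^r\,\Phi(s\mathcal K_S).\tag{6}$$

*Step 4: Comparing $\kappa_S$ with $k_1$.* For $u\in[-1,1]$,

$$m_1(\omega)e^{\mathrm i\omega u}+\int_0^um_1(\omega)e^{\mathrm i\omega y}\,dy=e^{\mathrm i\omega u}-\frac1{1+\mathrm i\omega}.$$

Subtract from this identity its average over $u$. This expresses $e^{\mathrm i\omega u}-\operatorname{sinc}\omega$ as the integral of $m_1(\omega)e^{\mathrm i\omega y}$ against a signed measure on $[-1,1]$. That measure does not depend on $\omega$ and has total variation at most $4$.

Taking products, $\psi_x=\int\phi^{(1)}_y\,\tau_x(dy)$ with $\|\tau_x\|\le4^r$. By Cauchy–Schwarz,

$$\psi_x\otimes\psi_x\preceq4^r\int\phi^{(1)}_y\otimes\phi^{(1)}_y\,|\tau_x|(dy).$$

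The measure $\pi'=4^{-r}\int|\tau_x|\,\pi(dx)$ has mass at most $s$, and the last display gives $\mathcal I(\kappa_S,\pi)\le16^r\,\mathcal I(k_1,\pi')$. Combining this with (5) and (6) proves the theorem. ∎

### B.2 Proof of Corollary 1

The upper bound is subadditivity. For the lower bound, fix $j$, and let $\mathcal K^{(j)}$ be the operator of $\kappa^{(j)}$. Apply the construction of Step 2 to the single kernel $\kappa^{(j)}$, with $S=G_j$. The resulting $k_1$ has spectral density $\widehat\kappa^{(j)}(\omega)\prod_{i\in G_j}|m_1(\omega_i)|^2$.

Split the spectral measure of $\kappa^{(j)}$ into $2^{d_j}$ pieces according to the set $U=\{i\in G_j:|\omega_i|\le1\}$. Translate the piece for $U$ by $2\sum_{i\in U}\mathbf e_i$. A translation in frequency conjugates the integral operator by a unitary multiplication operator, so it preserves $\mathcal I$.

By hypothesis, the translated piece has density at most $b^d\widehat\kappa^{(j)}$. It is carried by the region where all $|\omega_i|\ge1$, and there $|m_1(\omega_i)|^2\ge1/2$. Its kernel is therefore at most $(2b)^dk_1$. Subadditivity and (6) give

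$$\gamma_T(\kappa^{(j)})\le(256\,C_0b)^d\,\Phi\big(T\eta^{-2}P_{G_j}\mathcal K^{(j)}P_{G_j}\big)\le(256\,C_0b)^d\,\Phi\big(T\eta^{-2}\mathcal K_{G_j}\big).$$

Since the groups are distinct, $\sum_j\Phi(T\eta^{-2}\mathcal K_{G_j})\le\Sigma(T/\eta^2)$. By concavity and Theorem 1, this is at most $2^d\gamma_T/(c_\eta\eta^2)$. ∎

## C Derivation of the series for squared exponential kernels

### C.1 One-dimensional estimates

Fix $a\in(0,\bar a]$, and put $\lambda_n=a^n/n!$ and $g(u)=e^{-2au^2}$. Note that $\lambda_{n+r}\le\lambda_n\lambda_r$. The kernel $k(u,v)=e^{-2a(u-v)^2}$ is the covariance of

$$\xi(u)=g(u)\sum_{n\ge0}z_n\sqrt{\lambda_n}\,(2u)^n,$$

where the $z_n$ are independent standard Gaussians. Let $t_m(\cos\vartheta)=\cos m\vartheta$ be the Chebyshev polynomials, and let $\varrho$ be the arcsine distribution on $[-1,1]$. In this section, $C$ denotes constants depending only on $\bar a$.

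In the following lemma, it is essential that $h_0$ is constant. This is what allows different groups to share basis functions.

**Lemma 4.** *There are continuous functions $h_n$ on $[-1,1]$, with $h_0\equiv1$ and $|h_n|\le1$, such that $k\preceq C\sum_{n\ge0}\lambda_n\,h_n\otimes h_n$.*

*Proof.* Consider any series $\sum_ny_n\sqrt{\lambda_n}(2u)^n$ whose coefficients are random variables with $\|y_n\|_2\le1$. The coefficient of $t_m$ in $(2u)^{m+2r}$ lies between $0$ and $2\binom{m+2r}r$, and no other powers contribute to $t_m$. Also,

$$\binom{m+2r}r\sqrt{\frac{\lambda_{m+2r}}{\lambda_m}}=\frac{a^r}{r!}\Big(\prod_{l=1}^r\frac{m+r+l}{m+l}\Big)^{1/2}\le\frac{a^r}{r!}\binom{2r}r^{1/2}\le\frac{(2a)^r}{r!}.$$

So the $m$-th Chebyshev coefficient of the series has $L^2$ norm at most $2e^{2a}\sqrt{\lambda_m}$.

This applies to $\xi/g=\sum_mc_mt_m$. It also applies to $1/g=\sum_mb_mt_m$, for which $y_{2r}=\sqrt{(2r)!}/(2^rr!)\le1$ and $y_{2r+1}=0$. Since $b_0=\int g^{-1}d\varrho\ge1$, we may write

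$$\xi=\frac{c_0}{b_0}+g\sum_{m\ge1}c_m't_m,\qquad c_m'=c_m-\frac{b_m}{b_0}c_0,\qquad\|c_m'\|_2\le C\sqrt{\lambda_m}.\tag{7}$$

A Cholesky factorization, with zero columns allowed, gives $c_m'=\sum_{n=1}^mQ_{mn}z_n'$ with orthonormal $z_n'$ and $|Q_{mn}|\le C\sqrt{\lambda_m}$. The second summand of $\xi$ in (7) is then $\sum_{n\ge1}z_n'\tilde h_n$, where $\tilde h_n=g\sum_{m\ge n}Q_{mn}t_m$. These functions satisfy

$$|\tilde h_n|\le C\sqrt{\lambda_n}\sum_{r\ge0}\sqrt{\lambda_r}\le C\sqrt{\lambda_n}.$$

The covariance of a sum of two processes is at most twice the sum of their covariances. Applying this to (7) and normalizing the $\tilde h_n$ proves the lemma. ∎

**Lemma 5.** *Let $p_0=1,p_1,\dots$ be the orthonormal polynomials of $\varrho$. The operator of $k$ on $L^2(\varrho)$ equals $\sum_{n\ge0}v_n\otimes v_n$, where*

$$v_n\perp p_0,\dots,p_{n-1},\qquad\langle v_n,p_n\rangle^2\ge\tfrac12e^{-7a}\lambda_n.$$

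*Proof.* Inner products and unmarked norms are those of $L^2(\varrho)$. For a polynomial $q=\sum_mq_m(2u)^m$, put $\|q\|_*^2=\sum_mq_m^2/\lambda_m$.

For $m\ge1$, the coefficient of $(2u)^{m-2r}$ in $t_m$ is $(-1)^r\frac m{2(m-r)}\binom{m-r}r$, whose modulus is at most $\binom{m-r}r$. Hence

$$\lambda_m\|t_m\|_*^2\le\sum_{r\le m/2}\frac{a^{2r}}{r!^2}\cdot\frac{(m-r)!^2}{m!\,(m-2r)!}\le\sum_{r\ge0}\frac{a^{2r}}{r!^2}\le e^{2a}.$$

The same bound is immediate for $m=0$.

Let $q$ have degree at most $n$. The squares of its Chebyshev coefficients sum to at most $2\|q\|^2$. Using Cauchy–Schwarz and $\lambda_n/\lambda_m\le\lambda_{n-m}$, we obtain

$$\|q\|_*^2\le2\|q\|^2e^{2a}\sum_{m\le n}\lambda_m^{-1}\le2e^{3a}\|q\|^2/\lambda_n.$$

On the other hand, $\operatorname{Var}\langle\xi,q\rangle=\sum_m\lambda_m\langle gq,(2u)^m\rangle^2$. Since $g\ge e^{-2a}$, another use of Cauchy–Schwarz gives

$$e^{-4a}\|q\|^4\le\langle gq,q\rangle^2\le\|q\|_*^2\operatorname{Var}\langle\xi,q\rangle.$$

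Together, these bounds yield

$$\operatorname{Var}\langle\xi,q\rangle\ge\tfrac12e^{-7a}\lambda_n\|q\|^2.\tag{8}$$

By Gram–Schmidt, write $\langle\xi,p_m\rangle=\sum_{n\le m}Q_{mn}z_n''$ with orthonormal $z_n''$. The functions $v_n=\sum_{m\ge n}Q_{mn}p_m$ then give the stated decomposition and orthogonality. Finally, $Q_{nn}^2$ is the minimum of $\operatorname{Var}\langle\xi,q\rangle$ over $q\in p_n+\operatorname{span}(p_0,\dots,p_{n-1})$. Every such $q$ has $\|q\|\ge1$, so (8) completes the proof. ∎

### C.2 Proof of Theorem 2

**Upper bound.** Apply Lemma 4 in each coordinate, and put $h_\alpha(x)=\prod_ih_{i,\alpha_i}(x_i)$. By the Schur product theorem, the inequalities can be multiplied over $i\in G_j$. Since $h_{i,0}\equiv1$, summing over $j$ gives

$$\kappa\preceq C^d\sum_jw_j\sum_{\operatorname{supp}\alpha\subseteq G_j}\lambda_\alpha\,h_\alpha\otimes h_\alpha=C^d\sum_\alpha W_{\operatorname{supp}\alpha}\lambda_\alpha\,h_\alpha\otimes h_\alpha.$$

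A rank-one kernel $c\,h\otimes h$ with $|h|\le1$ has information gain at most $\frac12\log(1+cT/\eta^2)$. Subadditivity now gives $\gamma_T\le\Gamma(C^dT/\eta^2)$.

**Lower bound.** We work in $L^2(\varrho^{\otimes D})$, with orthonormal basis $p_\alpha(x)=\prod_ip_{\alpha_i}(x_i)$. By Lemma 5, the operator of $\kappa$ equals $\sum_\alpha A_\alpha$, where

$$A_\alpha=\sum_{j:\,G_j\supseteq\operatorname{supp}\alpha}w_j\,v^{(j)}_\alpha\otimes v^{(j)}_\alpha,\qquad v^{(j)}_\alpha(x)=\prod_{i\in G_j}v_{i,\alpha_i}(x_i).$$

The same lemma shows that $A_\alpha p_\beta=0$ unless $\beta\ge\alpha$ coordinatewise. With $c=\frac12e^{-7\bar a}$, it also gives

$$\langle p_\alpha,A_\alpha p_\alpha\rangle\ge c^d\,W_{\operatorname{supp}\alpha}\lambda_\alpha.$$

Order the multi-indices with $|\alpha|=\sum_i\alpha_i\le N$ by non-decreasing $|\alpha|$. Lemma 1 then applies, with the projections onto the $p_\alpha$. Letting $N\to\infty$ gives $\mathcal I(\kappa,s\varrho^{\otimes D})\ge\Gamma(c^ds)$ for every $s>0$. Taking $s=c_\eta T$ and applying Lemma 3 completes the proof. ∎

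## D Derivation of the closed forms

Let $F_S(s)=\frac12\sum_{\operatorname{supp}\alpha=S}\log(1+s\lambda_\alpha)$, so that $\Gamma(s)=\sum_SF_S(sW_S)$. Since the groups are distinct and $\log(1+x)$ is subadditive,

$$\sum_jF_{G_j}(w_js)\le\Gamma(s)\le\sum_j\sum_{S\subseteq G_j}F_S(w_js).\tag{9}$$

### D.1 Proof of Corollary 2

By Theorem 2 and the concavity of $\Gamma$, we have $\gamma_T=e^{O(d)}\Gamma(T)$. It remains to estimate the $j$-th term at each end of (9). Write $s=w_jT$, $r=d_j$, $L=L_j$, $R=R_j$ and $\lambda_{i,n}=a_i^n/n!$.

**Upper estimate.** If $s\le1$, the term is at most $se^{r\bar a}/2\le Le^{r\bar a}$, which suffices since $R/\log R\ge1$.

If $s>1$, the inequality $\log(1+x)\le Rx^{1/R}$ bounds the term by

$$R\,s^{1/R}\prod_{i\in G_j}\sum_{n\ge0}\lambda_{i,n}^{1/R}.$$

Here $R\le CL$ and $s^{1/R}\le e^r$. Since $\lambda_{i,n}\le Cn^{-n/2}$, every summand is at most $C$, and those with $n\ge\sqrt R$ are at most $C\exp(-n\log R/(4R))$. Each sum is therefore at most $CR/\log R$, as required.

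**Lower estimate.** Let $R_0$ be a sufficiently large constant depending on $\underline a$. If $R<R_0$, the single multi-index with all entries on $G_j$ equal to one contributes at least $\frac12\min(1,\underline a)^rL$, which suffices.

If $R\ge R_0$, put $N=\lfloor R/(8\log R)\rfloor\ge R/(16\log R)$. For $1\le n\le N$,

$$\log(1/\lambda_{i,n})\le n\log n+n\log(1/\underline a)\le R/4\le L/(2r).$$

Each $\alpha\in\{1,\dots,N\}^{G_j}$ thus has $\lambda_\alpha\ge e^{-L/2}$, and so $\log(1+s\lambda_\alpha)\ge L/2$. Hence $F_{G_j}(s)\ge N^rL/4$. ∎

### D.2 Proof of Corollary 3

**A single interaction.** Let $|S|=r\le d$, and let $N_S(u)$ count the $\alpha$ with support $S$ and $\log(1/\lambda_\alpha)\le u$. It vanishes for $u<-d\bar a$. For $|\alpha|=n\ge1$, Stirling's formula and $r^{-n}n!\le\prod_i\alpha_i!\le n!$ give

$$\log(1/\lambda_\alpha)=n\log n+O(n).$$

There are $\binom nr$ multi-indices with support $S$ and $|\alpha|\le n$. Consequently $N_S(u)\sim(u/\log u)^r/r!$ as $u\to\infty$, uniformly over the allowed length scales. This also holds for $r=0$.

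Integrating term by term gives

$$2F_S(e^L)=\int_{\mathbb R}\frac{N_S(u)}{1+e^{u-L}}\,du.$$

The weight $(1+e^{u-L})^{-1}$ differs from $\mathbf 1\{u\le L\}$ by at most $e^{-|u-L|}$. Its derivative in $L$ is also at most $e^{-|u-L|}$. Therefore

$$F_S(e^L)\sim\frac{L^{r+1}}{2(r+1)!\,(\log L)^r},\qquad\frac d{dL}F_S(e^L)=O\big((L/\log L)^r\big).\tag{10}$$

**Part (a).** The asymptotics of $\Gamma(T)$ follow from (9) and (10), since the sets $S\subsetneq G_j$ contribute only lower-order terms. The function $x/(1+x)$ is subadditive, so

$$s\,\Gamma'(s)\le\sum_j\sum_{S\subseteq G_j}(s/M)\,F_S'(s/M).$$

By (10), this is $O(M(L/\log L)^d)$ whenever $\log s=\log T+O(1)$. Integrating in $\log s$ and applying Theorem 2 yields

$$\gamma_T=\Gamma(T)+O\big(M(L/\log L)^d\big),\tag{11}$$

which proves (a).

**Part (b).** Apply (11) to both models, and compare the two series according to the size of $S$.

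- The sets of size $d$ contribute identical amounts, since each model has $M$ of them and each has $W_S=1/M$.
- There are $dM$ sets of size $d-1$ in the disjoint model and $M'$ in the overlapping one. Each has $W_S\in[1/M,1]$, so by (10) it contributes $(1+o(1))L^d/(2\,d!\,(\log L)^{d-1})$.
- The smaller sets and the error in (11) contribute $o(L^d/(\log L)^{d-1})$.

Subtracting the two series proves (b). ∎
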